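# How Long a Panel Does Dynamic Welfare Analysis Need? Minimax Rates under Unrestricted Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately welfare metrics of Chernozhukov, Newey and Semenova (2019) can be estimated when agents have unrestricted permanent types. We observe $n$ agents for $T$ periods and assume stationarity, but neither mixing nor reversibility. Let $L=\min\{T,\ln n\}$. With a fixed number of time-varying states, the minimax risk for average welfare is of order $n^{-1/2}+1/(TL)$. In comparison, using a window of lags as a proxy for the type has worst-case bias of order $(\ln T)/T$. Time-varying welfare weights add a term $\exp\{-\Theta(\sqrt{(1-\beta)TL})\}$, where $\beta$ is the discount factor. With enough agents, the critical panel length is thus the square root of the planning horizon. The estimators rest on a square-root acceleration of arbitrary finite Markov chains by signed weights on observed paths. These gains disappear once the number of states exceeds a constant multiple of $L$, and we give the minimax rates for that case too.

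## 1. Introduction

Agents who solve dynamic problems differ in ways that the data do not record. Chernozhukov, Newey and Semenova (2019), henceforth CNS, show that weighted averages of the value function can be estimated at rate $n^{-1/2}$ from two periods of data. Their state includes an observed time-invariant type, and their first-stage rates rely on sparsity or smoothness. In their application, they conjecture that a long window of past choices can stand in for unobserved heterogeneity. They report that omitting the window overstates welfare by 13–20%.

This paper asks how far these results extend when the time-invariant type is left unrestricted. Two periods are then insufficient. We determine what each panel length can deliver.

Our first result concerns average welfare. With a fixed number of states, the minimax risk is of order $n^{-1/2}+1/(TL)$. Root-$n$ estimation is therefore possible exactly when $T$ is at least of order $\sqrt n/\ln n$. An idealized lag window is consistent and always errs upward, which supports the CNS conjecture for permanent heterogeneity. However, its worst-case bias exceeds $1/(TL)$ by a factor of order $L\ln T$.

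Our second result concerns time-varying weights, for which the CNS dual representation involves the law of motion. Adding up discounted rewards requires a panel longer than the horizon $(1-\beta)^{-1}$. We show that the necessary and sufficient condition is instead
$$T\gg\max\Big\{\frac1{\sqrt{1-\beta}},\ \frac1{(1-\beta)\ln n}\Big\}.$$

The main difficulty is to attain these bounds. The panel reveals only those moments of an agent's transition matrix that are combinations of path probabilities. For example, a second draw from a state is seen only if the agent returns to it, and her first draw affects whether she does. Classical Chebyshev acceleration requires real eigenvalues, which a non-reversible chain need not have. We instead invert the determinant one time scale at a time, and show that every resulting monomial is the probability of a single path.

Our third result is that these gains require a small state space. With $k\ge26L$ states, the rate for average welfare is $\min\{1,n^{-1/2}+k/T\}$, and time-varying weights require a panel longer than the horizon.

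### 1.1. Literature Review

Unobserved heterogeneity in dynamic discrete choice is usually modeled by finitely many types (Kasahara and Shimotsu, 2009; Chen, Kasahara and Shimotsu, 2026). Browning and Carro (2014) study identification of binary Markov chains with unrestricted heterogeneity. Chernozhukov, Fernández-Val, Hahn and Newey (2013) give bounds on average effects that shrink with $T$. Davezies, D'Haultfœuille and Laage (2021) use Chebyshev approximation in fixed effects logit models. These papers do not give minimax rates for welfare.

The closest statistical results concern independent coin flips with heterogeneous probabilities. Tian, Kong and Valiant (2017) and Vinayak, Kong, Valiant and Kakade (2019) recover the mixing distribution at rate $(TL)^{-1/2}$ over a range of $T$. The effective length $TL$ originates there. We show that it survives arbitrary Markov feedback with few states and fails with many.

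Our lower bounds use the duality between moment matching and polynomial approximation, as in Jiao et al. (2015) and Wu and Yang (2016). Han et al. (2018) estimate the entropy rate of a single reversible chain under a mixing condition. Our analysis of the lag window adapts an argument of Han, Jana and Wu (2021) on prediction. Estimating entropy from waiting times is related to Montgomery-Smith and Schürmann (2014).

Square-root acceleration of reversible chains is well known; see Apers and Sarlette (2019). Our treatment of unknown time scales resembles the search over increasing scales in Boyer et al. (1998). To our knowledge, the path representation for non-reversible chains in Proposition 5.1 is new.

Section 2 describes the model, and Section 3 states the minimax rates. Section 4 analyzes the lag window. Section 5 constructs the estimators, and Section 6 concludes. Appendices A–D contain the proofs.

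## 2. Setup

An agent has a permanent type $K$, which she knows, and a state $S_t\in\{1,\dots,k\}$. She chooses $J_t\in\{0,1\}$ and receives $u(S_t,J_t)+\epsilon_t(J_t)$. The shocks are i.i.d. standard Gumbel, centered to have mean zero. The next state is drawn from $\Pi(\cdot\mid S_t,J_t,K)$. The discount factor $\beta\in[1/2,1)$ is known. Optimal choice probabilities satisfy
$$p(j\mid s,K)\propto\exp\Big\{u(s,j)+\beta\sum_{s'}\Pi(s'\mid s,j,K)V_0(s',K)\Big\}.$$
Let $H(p)=-p\ln p-(1-p)\ln(1-p)$. As in CNS, the per-period reward and the value function are
$$\zeta_0(s,K)=\sum_jp(j\mid s,K)u(s,j)+H(p(1\mid s,K)),$$
$$V_0(s,K)=\sum_{t\ge0}\beta^t\,\mathrm E[\zeta_0(S_t,K)\mid S_0=s,K].$$
The welfare metric, expressed in per-period units, is
$$\delta_0=(1-\beta)\,\mathrm E[w(S_0)V_0(S_0,K)].$$

**Assumption 2.1.** (1) The functions $u$ and $w$ are known and bounded by one in absolute value. (2) Given $K$, the initial state is drawn from a stationary distribution $\pi(\cdot\mid K)$. (3) We observe $(S_t,J_t)_{t=0}^{T-1}$, but not $K$, for $n\ge3$ i.i.d. agents, and $T\ge2$.

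A *population* is any distribution of the pair $(\Pi,\pi)$ compatible with this assumption. Treating $u$ as known removes the structural estimation step of CNS and isolates the cost of heterogeneity.

**Example 2.1 (Average Welfare).** If $w\equiv1$, the CNS dual representation gives $\delta_0=\mathrm E[\zeta_0(S_0,K)]$. The latent type enters through the entropy term.

**Example 2.2 (Welfare in a Set of States).** If $w(s)=1\{s\in\mathcal S\}$, then $\delta_0/\mathrm P(S_0\in\mathcal S)$ is the welfare of agents currently in $\mathcal S$. This weight varies over time.

Define the minimax risk
$$R=\sup_{u,w}\ \inf_{\widehat\delta}\ \sup_{\text{populations}}\mathrm E|\widehat\delta-\delta_0|,$$
and let $R^{\rm avg}$ be the same quantity with $w\equiv1$. Throughout, $L=\min\{T,\ln n\}$.

## 3. Minimax Rates for Welfare Metrics

### 3.1. Few States

**Theorem 3.1 (Minimax Rates with Few States).** *Let $k\ge4$. There are constants $c,C>0$, depending only on $k$, such that for all $n$, $T$ and $\beta$,*
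$$c\Big(\frac1{\sqrt n}+\frac1{TL}\Big)\le R^{\rm avg}\le C\Big(\frac1{\sqrt n}+\frac1{TL}\Big),$$
$$c\Big(\frac1{\sqrt n}+\frac1{TL}+e^{-C\sqrt{(1-\beta)TL}}\Big)\le R\le C\Big(\frac1{\sqrt n}+\frac1{TL}+e^{-c\sqrt{(1-\beta)TL}}\Big).$$

The bounds are uniform in $\beta$, so they cover increasingly patient agents.

**Corollary 3.1 (Required Panel Length).** *Fix $k\ge4$ and let $n\to\infty$, allowing $T$ and $\beta$ to vary.*

1. *$R^{\rm avg}=O(n^{-1/2})$ if and only if $\sqrt n/\ln n=O(T)$.*
2. *$R\to0$ if and only if $(1-\beta)T^2\to\infty$ and $(1-\beta)T\ln n\to\infty$.*

**Remark 3.1 (Identification).** When $L=T$, the two populations that give the bound $1/(TL)$ generate identical data laws. Conversely, the average welfare of any two populations with identical data laws differs by at most $2R^{\rm avg}$ for every $n$. The largest diameter of the identified set for average welfare is therefore of order $T^{-2}$.

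### 3.2. Many States

**Theorem 3.2 (Minimax Rates with Many States).** *Let $\varrho=\min\{1,n^{-1/2}+k/T\}$. There are absolute constants $c,C>0$ such that, if $k\ge26L$,*
$$c\varrho\le R^{\rm avg}\le C\varrho,\qquad c\big(\varrho+e^{-C(1-\beta)T}\big)\le R\le C\big(\varrho+e^{-(1-\beta)T/2}\big).$$
*The upper bounds hold for every $k$.*

The reason for the change is that a multiple of $L$ states can form a clock which almost never runs out within the panel. No sampled agent is then seen on both sides of the clock.

**Remark 3.2 (Observed High-Dimensional Types).** For large $n$, the lower bounds persist if $K$ is an unrestricted function of $q\ge3\log_2n$ observed binary covariates. To see this, let the covariates be uniform. Give each of the $2^q$ cells an independent type from one of the two populations in a lower-bound proof. Two sampled agents share a cell with probability at most $1/(2n)$, and otherwise the covariates are uninformative. The resulting welfare differs from that of the population by at most $2n^{-3/2}$ in mean absolute value, which is negligible. Thus the first-stage rate conditions of CNS cannot simply be dropped when $T=2$.

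## 4. The Lag Window Revisited

Consider an idealized lag-window estimator of average welfare. It uses the true $u$ and the exact choice probability given the whole window,
$$\bar p_T=\mathrm P(J_{T-1}=1\mid S_0,J_0,\dots,J_{T-2},S_{T-1}).$$
Substituting $\bar p_T$ into the dual representation gives the bias
$$B_T=\mathrm E[H(\bar p_T)]-\mathrm E[H(p(1\mid S_0,K))].$$

**Proposition 4.1 (Bias of the Lag Window).** *Every population satisfies $0\le B_T\le k\ln(T+1)/T$. If $k\ge4$, then for every $T$ there are a utility and a population with $B_T\ge c(\ln T)/T$, where $c>0$ is absolute.*

The sign agrees with the empirical finding of CNS. For fixed $k$, the window needs a length of order $\sqrt n\ln n$ to guarantee a bias of order $n^{-1/2}$. The optimal estimator needs only $\sqrt n/\ln n$.

## 5. Overview of Estimation

### 5.1. A Path Representation

A *path* of length $m\ge0$ is a sequence of states $\omega=(s_0,\dots,s_m)$. For a substochastic $k\times k$ matrix $A$, write
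$$A(\omega)=\prod_{i=1}^mA(s_{i-1},s_i),\qquad G(x,z)=\sum_{\omega:x\to z}A(\omega),\qquad\tau(x)=\sum_zG(x,z).$$
Thus $G=\sum_mA^m$, and $\tau$ is the expected lifetime of the chain. Truncating this series requires paths of length about $\tau$. The next result reduces the length to $\sqrt\tau$, using weights that do not depend on $A$.

**Proposition 5.1 (Square-Root Path Representation).** *There are constants $C_0\ge1$ and $c,C>0$, depending only on $k$, with the following property. For every integer $d\ge1$ and every $\tau_0\ge1$, there are weights $\gamma(\omega)$ that vanish on paths longer than $C_0d$ and satisfy $|\gamma(\omega)|\le e^{C_0d}$. For every substochastic $A$ and every $x$ with $\tau(x)<\infty$, the sums*
$$\widetilde G(x,z)=\sum_{\omega:x\to z}\gamma(\omega)A(\omega)$$
*satisfy:*

*(a) $0\le\widetilde G(x,z)\le G(x,z)$.*

*(b) $(G-\widetilde G)f(x)\le Cd^{-2}\tau(x)\max_yGf(y)$ for every $f\ge0$.*

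*(c) If $\max_y\tau(y)\le\tau_0$, then $(G-\widetilde G)(x,z)\le Ce^{-cd/\sqrt{\tau_0}}G(x,z)$.*

We apply these weights to the state sampled every $\ell$ periods. For $L\ge8C_0$, set
$$d=\Big\lfloor\frac L{8C_0}\Big\rfloor,\qquad\ell=\Big\lfloor\frac T{2C_0d+4}\Big\rfloor,\qquad\tau_0=\frac1{1-\beta^\ell}.$$
Then $d\asymp L$, $1\le\ell\asymp T/L$ and $|\gamma|\le n^{1/8}$, with constants depending only on $k$.

### 5.2. Average Welfare

Let $\sigma$ be the first time the agent is back in her initial state and makes the other choice. Let $N$ count her visits to that state before then:
$$\sigma=\min\{t\ge1:S_t=S_0,\ J_t\ne J_0\},\qquad N=\#\{0\le t<\sigma:S_t=S_0\}.$$
In an infinite panel, $1/N$ is unbiased for the entropy term. In a finite panel we use
$$\widehat h=\frac1N\times\begin{cases}1,&\sigma<\ell,\\ \gamma(S_\ell,S_{2\ell},\dots,S_{m\ell}),&m\ell\le\sigma<(m+1)\ell,\ m\ge1.\end{cases}$$
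This vanishes unless $\sigma<T/2$, so it is observable. Let $\widehat h_t$ be the same statistic started at time $t$, and put
$$\widehat\zeta_t=u(S_t,J_t)+\widehat h_t.$$
The estimator of average welfare is the sample mean of $\widehat\zeta_0$.

### 5.3. General Case

The estimator is the sample mean of $(1-\beta)w(S_0)\widehat V$. If $(1-\beta)T\ge4\ln n$, we use
$$\widehat V=\sum_{t<T/2}\beta^t\widehat\zeta_t.\tag{5.1}$$
Otherwise we use
$$\widehat V=\sum_{m\le C_0d}\gamma(S_0,S_\ell,\dots,S_{m\ell})\sum_{m\ell\le t<(m+1)\ell}\beta^t\widehat\zeta_t.\tag{5.2}$$
Both involve only periods $0,\dots,T-1$.

For Theorem 3.2, and whenever $L<8C_0$, we use the *unweighted* estimators. These take $\widehat h=1\{\sigma<T/2\}/N$ and use (5.1).

**Remark 5.1 (Heterogeneous Tastes).** The upper bounds hold for arbitrary choice probabilities in $(0,1)$. They therefore extend to bounded utilities $u(s,j,K)$, provided the realized value $u(S_t,J_t,K)$ is recorded.

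## 6. Conclusions

With unrestricted permanent heterogeneity, the accuracy of welfare analysis is governed by $T\min\{T,\ln n\}$ when there are few states, and by $T$ when there are many. A lag window is consistent for average welfare but is not rate optimal.

Several questions remain open. We do not determine the rates when $k$ grows more slowly than $L$, nor the constants in the exponential terms. The constants in Proposition 5.1 grow quickly with $k$, so the weighted estimators serve to establish the attainable rates and are not tuned for practice. Latent states that change over time are outside our model.

## Appendix A. Proof of Proposition 5.1

Constants in this appendix depend only on $k$. We regard the entries of $A$ as indeterminates.

A polynomial has *size* at most $D$ if its degree is at most $D$ and its absolute coefficients sum to at most $e^D$. Size bounds add under multiplication. Adding $q$ polynomials raises the largest size by at most $\ln q$.

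Fix a set $B$ of $m$ states, with principal submatrix $A_B$. A polynomial is *cyclic* if each of its monomials is a product, possibly empty, of weights of closed paths in $B$. Sums and products of cyclic polynomials are cyclic. Let $e_j$ be the sum of the $j\times j$ principal minors of $I-A_B$, with $e_0=1$. The permutation expansion shows that $e_j$ is cyclic.

Steps 1–4 approximate $1/e_m$ by a cyclic polynomial. Steps 5–6 convert the approximation into path weights.

**Step 1 (Time scales).** Dmitriev and Dynkin (1946) proved that every eigenvalue $z$ of a stochastic matrix of order $q\ge3$ satisfies
$$\operatorname{Re}z+|\operatorname{Im}z|\tan(\pi/q)\le1.$$
Add absorbing states to make $A_B$ stochastic of order $k+2$. It follows that every eigenvalue $\lambda$ of $I-A_B$ satisfies $\operatorname{Re}\lambda\ge c|\lambda|$.

Let $\lambda_1\ge\dots\ge\lambda_m$ be the moduli of these eigenvalues, all at most $2$. Factor $\sum_je_jz^{m-j}=\prod_\lambda(z+\lambda)$ over the reals. The coefficients of each factor $z^2+2z\operatorname{Re}\lambda+|\lambda|^2$ lie between those of $c(z+|\lambda|)^2$ and $(z+|\lambda|)^2$. Hence
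$$c\,\lambda_1\cdots\lambda_j\le e_j\le C\,\lambda_1\cdots\lambda_j.\tag{A.1}$$
In particular, there is a constant $\kappa>0$ such that $0\le\kappa e_je_{j-2}\le e_{j-1}^2$ for $j\ge2$.

**Step 2 (A scalar reciprocal).** For an integer $q\ge1$ and $y=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$, define
$$F_q(y)=\frac1{qy}\sum_{i=1}^q\sin^2(i\vartheta).$$
We have $2\sin^2(i\vartheta)=1-\mathsf T_i(1-2y)$, where $\mathsf T_i$ is the Chebyshev polynomial. So $F_q$ is a polynomial of degree $q-1$ whose absolute coefficients sum to at most $6^q$. Moreover,
$$\tfrac18\min\{1,q^2y\}\le yF_q(y)\le1.\tag{A.2}$$
The upper bound is immediate. If $q\vartheta\le\pi/2$, the lower bound follows from $\sin(i\vartheta)\ge(2i/\pi)\sin\vartheta$. Otherwise $\sin\vartheta\ge1/q$, and
$$\sum_{i=1}^q\sin^2(i\vartheta)=\frac{2q+1}4-\frac{\sin((2q+1)\vartheta)}{4\sin\vartheta}\ge\frac q4.$$

**Step 3 (Induction over time scales).** In Steps 3–4, the letters $r,r',r_*,r_0,s$ denote powers of two, starting from $1$. We claim that for each $1\le j\le m$ and each $s$ there is a cyclic polynomial $\phi_{j,s}$ of size at most $Cs$ such that, for all substochastic $A_B$,
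$$0\le e_j\phi_{j,s}\le1,\qquad\text{and}\qquad e_j\phi_{j,s}\ge c\ \text{ if }\lambda_j\ge s^{-2}.\tag{A.3}$$

For $j=1$, take $\phi_{1,s}=F_s(e_1/m)/m$. Since $0\le e_1\le m$, the claim follows from (A.1) and (A.2).

Suppose the claim holds for $j-1$, with lower constant $c_1$. Put
$$\theta_r=e_{j-1}\phi_{j-1,r},\qquad b_r=\theta_r\prod_{r'<r}(1-\theta_{r'}),\qquad y_r=\kappa e_je_{j-2}\phi_{j-1,r}^2,$$
$$\phi_{j,s}=\kappa e_{j-2}\sum_{r\le s}b_r\,\phi_{j-1,r}^2\,F_{s/r}(y_r).$$
The polynomials $b_r$ and $y_r$ have size at most $Cr$. Hence $F_{s/r}(y_r)$ and $\phi_{j,s}$ have size at most $Cs$. Also $b_r\ge0$, $\sum_rb_r\le1$ and $0\le y_r\le\theta_r^2\le1$. Therefore
$$e_j\phi_{j,s}=\sum_{r\le s}b_r\,y_rF_{s/r}(y_r)\in[0,1].$$

Now suppose $\lambda_j\ge s^{-2}$. Let $r_*$ be the smallest scale with $\lambda_{j-1}\ge r_*^{-2}$. Then $r_*\le s$ and $\lambda_{j-1}\le4r_*^{-2}$, and
$$\sum_{r\le r_*}b_r=1-\prod_{r\le r_*}(1-\theta_r)\ge\theta_{r_*}\ge c_1.$$
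Since $b_r\le\theta_r$, the scales with $\theta_r<c_1r/(4r_*)$ contribute at most $c_1/2$ to this sum. At each remaining scale, (A.1) gives
$$y_r=\kappa\theta_r^2\frac{e_je_{j-2}}{e_{j-1}^2}\ge c\,\frac{r^2}{r_*^2}\,\frac{\lambda_j}{\lambda_{j-1}}\ge c'\frac{r^2}{s^2}.$$
By (A.2), $y_rF_{s/r}(y_r)$ is bounded below by a positive constant at these scales. This proves (A.3).

**Step 4 (Amplification).** Let $r_0$ be the smallest scale with $r_0^2\ge\tau_0$. Define $\Theta_B$ by
$$1-\Theta_B=(1-e_m\phi_{m,r_0})^{\lfloor d/r_0\rfloor}\prod_{r\le d}(1-e_m\phi_{m,r})^{\lfloor\sqrt{d/r}\rfloor}.$$
Then $0\le\Theta_B\le1$. Telescoping the product gives $\Theta_B=e_m\Phi_B$, where $\Phi_B$ is cyclic. Its size is at most $C(d+\sum_{r\le d}\sqrt{dr})\le C'd$.

Let $G_B=\sum_iA_B^i$, and suppose that its largest row sum $\tau_B$ is finite. Then $\lambda_m\ge1/\tau_B$. Let $r$ be the smallest scale with $r^2\ge\tau_B$, so that $r^2\le4\tau_B$. By (A.3), taking $c\le1/2$,
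$$1-\Theta_B\le(1-c)^{\sqrt{d/r}-1}\le C\tau_B/d^2.\tag{A.4}$$
This holds trivially when $r>d$. If $\tau_B\le\tau_0$, the first factor also gives
$$1-\Theta_B\le Ce^{-cd/\sqrt{\tau_0}}.\tag{A.5}$$

**Step 5 (Realization by paths).** Group the paths from $x$ by their distinct states $x_1=x,x_2,\dots,x_m$, listed in order of first appearance. With $B_i=\{x_1,\dots,x_i\}$,
$$G(x,z)=\sum_{(x_1,\dots,x_m):\,z\in B_m}\ \prod_{i<m}\Big[\sum_{y\in B_i}G_{B_i}(x_i,y)A(y,x_{i+1})\Big]G_{B_m}(x_m,z).\tag{A.6}$$
Define $\widetilde G(x,z)$ by replacing each $G_B$ in (A.6) with $\Phi_B\operatorname{adj}(I-A_B)$. This is a polynomial of size at most $C_0d$, for a suitable $C_0\ge1$.

By the Cayley–Hamilton theorem, $\operatorname{adj}(I-A_B)$ is a combination of powers of $A_B$ with cyclic coefficients. So each monomial in the term indexed by $(x_1,\dots,x_m)$ is the product of:

- the weight of a path from $x$ to $z$ that visits every state of $B_m$;
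- the weights of some closed paths in $B_m$.

Insert each closed path into the first path at a visit to its starting state. The result is a single path from $x$ to $z$ with the same monomial as its weight.

For each $x$, $z$ and each monomial of $\widetilde G(x,z)$, choose one such path and let $\gamma$ equal the monomial's coefficient there. Set $\gamma=0$ on all other paths. The size bound gives the stated support and magnitude of $\gamma$.

**Step 6 (Error bounds).** Let $\tau(x)<\infty$. Terms involving a state that cannot be reached from $x$ vanish in both $G$ and $\widetilde G$. In every other term, $\tau_B\le\max_{y\in B}\tau(y)<\infty$, so $\Phi_B\operatorname{adj}(I-A_B)=\Theta_BG_B$. Hence
$$\widetilde G(x,z)=\sum_{\omega:x\to z}A(\omega)\prod_i\Theta_{B_i(\omega)}.$$
This gives (a), and together with (A.5) it gives (c).

For (b), inequality (A.4) bounds $1-\prod_i\Theta_{B_i(\omega)}$ by $Cd^{-2}\sum_y\tau(y)$, where the sum is over the distinct states of $\omega$. Let $a(x,y)$ be the total weight of paths from $x$ that end at their first visit to $y$. Splitting paths at that visit gives $a(x,y)\tau(y)\le\tau(x)$ and
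$$(G-\widetilde G)f(x)\le Cd^{-2}\sum_{y\text{ reachable}}a(x,y)\tau(y)\,Gf(y).$$
These two inequalities prove (b). ∎

## Appendix B. Proofs of the Upper Bounds

Condition on the type and suppress it from the notation. Let $P$ be the transition matrix of $S_t$, and let $\mathrm E_x$ condition on $S_0=x$. States with $\pi(x)=0$ are never visited and can be ignored.

**Lemma B.1.** *If $\pi(x)>0$, then $\mathrm E_x[1/N]=H(p(1\mid x))$ and $\mathrm E_x[\sigma/N]\le1/\pi(x)$. Moreover, the statistic $\widehat h$ of Section 5.2 satisfies*
$$0\le b(x):=H(p(1\mid x))-\mathrm E_x[\widehat h]\le\frac C{\ell d^2\pi(x)}.$$

*Proof.* **Step 1.** The state $x$ is recurrent, so the choices at successive visits to $x$ are i.i.d. Writing $p_j=p(j\mid x)$, we have $\mathrm P_x(J_0=j,N=i)=p_j^i(1-p_j)$ for $i\ge1$. Dividing by $i$ and summing gives the first claim.

Let $\rho_j$ be the mean return time to $x$ after choice $j$. Given $J_0=j$ and $N$, the time $\sigma$ is a sum of $N$ return times with mean $\rho_j$. Thus $\mathrm E_x[\sigma/N]=\sum_jp_j\rho_j$. This is the mean return time to $x$, which is at most $1/\pi(x)$ by Kac's formula.

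**Step 2.** Write $1/N=\int_0^1v^{N-1}dv$, and fix $j$ and $v$. Let $Q_v$ be $P$ with row $x$ replaced by $vp_j\Pi(\cdot\mid x,j)$. Put
$$A=Q_v^\ell,\qquad\mu=(Q_1Q_v^{\ell-1})(x,\cdot),\qquad f=(1-p_j)\sum_{i<\ell}Q_v^i(\cdot,x).$$
For $m\ge1$ and $\omega=(s_1,\dots,s_m)$, the Markov property gives
$$\mathrm E_x\big[v^{N-1};\,J_0=j,\ (S_\ell,\dots,S_{m\ell})=\omega,\ m\ell\le\sigma<(m+1)\ell\big]=\mu(s_1)A(\omega)f(s_m).$$
Consequently,
$$b(x)=\sum_j\int_0^1\mu(G-\widetilde G)f\,dv.$$

**Step 3.** Summing over successive returns to $x$ gives
$$\max_yGf(y)=\frac{1-p_j}{1-vp_j},\qquad\sum_{i\ge0}(Q_1Q_v^i\mathbf 1)(x)=\frac{p_j\rho_j}{1-vp_j}.$$
The terms of the last series are nonincreasing. Therefore
$$\mu\tau=\sum_{m\ge1}(Q_1Q_v^{m\ell-1}\mathbf 1)(x)\le\frac{p_j\rho_j}{\ell(1-vp_j)}.$$
In particular, $\tau$ is finite on the support of $\mu$. Parts (a) and (b) of Proposition 5.1 now give
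$$0\le b(x)\le\frac C{\ell d^2}\sum_jp_j\rho_j\int_0^1\frac{1-p_j}{(1-vp_j)^2}\,dv.$$
The integral equals one, and Step 1 completes the proof. ∎

*Proof of the upper bounds in Theorem 3.2.* By Lemma B.1, the unweighted $\widehat h$ has bias $\mathrm E[1\{\sigma\ge T/2\}/N]\le2k/T$. By stationarity, the same bound applies to every $\widehat h_t$. Since $|\zeta_0|\le2$, the truncation in (5.1) adds at most $2\beta^{T/2}$ to the bias of $\widehat\delta$. Each agent's statistic is bounded by $2$, so the standard deviation of $\widehat\delta$ is at most $2n^{-1/2}$. Finally, the estimator $0$ has risk at most $2$. ∎

*Proof of the upper bounds in Theorem 3.1.* If $L<8C_0$, the preceding bounds suffice. Assume $L\ge8C_0$.

**Step 1 (Average welfare).** Lemma B.1 gives
$$\sum_x\pi(x)b(x)\le\frac C{TL},\qquad\mathrm E[\widehat h^2]\le1+n^{1/4}\,\mathrm E\Big[\frac{1\{\sigma\ge\ell\}}N\Big]\le1+\frac{kn^{1/4}}\ell.\tag{B.1}$$
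So the bias is at most $C/(TL)$, and the standard deviation is at most $Cn^{-1/2}+Cn^{-3/8}\sqrt{L/T}$. The claim follows from
$$n^{-3/8}\sqrt{L/T}\le n^{-3/4}L^2+\frac1{TL}\le\frac C{\sqrt n}+\frac1{TL}.$$

**Step 2 (Long panels).** Suppose $(1-\beta)T\ge4\ln n$. The truncation in (5.1) contributes at most $2n^{-2}$ to the bias. By stationarity and Minkowski's inequality, the remaining bias and the standard deviation obey the bounds of Step 1.

**Step 3 (Short panels).** Suppose $(1-\beta)T<4\ln n$. Then $(1-\beta)T\le4L$, so $(1-\beta)\ell\le C$ and $\tau_0\le C/((1-\beta)\ell)$.

Take $A=\beta^\ell P^\ell$, for which $\tau\equiv\tau_0$. Let $U=\sum_{i<\ell}\beta^iP^i$, so that $GU=(I-\beta P)^{-1}$. The statistic (5.2) satisfies $\mathrm E_x[\widehat V]=\widetilde GU(\zeta_0-b)(x)$. By parts (a) and (c) of Proposition 5.1,
$$(1-\beta)\big|\mathrm E_x[\widehat V]-V_0(x)\big|\le Ce^{-cd/\sqrt{\tau_0}}+(1-\beta)\big[(I-\beta P)^{-1}b\big](x).$$
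Averaging over $\pi$ and the type, and using (B.1), bounds the bias by $Ce^{-c\sqrt{(1-\beta)TL}}+C/(TL)$.

Finally, $(1-\beta)|\widehat V|\le2n^{1/4}$. Since $\sqrt{(1-\beta)TL}\le2\ln n$, the standard deviation is at most $2n^{-1/4}\le2e^{-\sqrt{(1-\beta)TL}/8}$. ∎

## Appendix C. Proofs of the Lower Bounds

Suppose two populations have a welfare gap $\Gamma$, and their one-agent data laws are at total variation distance $\varepsilon$. Le Cam's two-point inequality bounds the risk below by $\Gamma(1-n\varepsilon)/2$. It suffices to prove each term of each lower bound separately.

For the term $n^{-1/2}$, let every agent stay forever in one of two states, with utilities $0$ and $1$. The problem reduces to estimating a Bernoulli mean from $n$ draws.

For the other terms, put
$$M=L/T\le1,\qquad D=\lceil10L\rceil\le11L.$$
Unless stated otherwise, both choices have the same utility and transitions, so each has probability $1/2$. Unspecified utilities are zero, and unused states have no stationary mass.

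**A decision stage.** A stage has three states $x,g,b$, with $u(g,\cdot)=1$. From $x$, choice $j$ leads to $g$ with probability $q_j$ and to $b$ otherwise. The states $g$ and $b$ have the same transitions. Therefore $V_0(g)-V_0(b)=1$ and
$$p(1\mid x)=\Lambda(\beta(q_1-q_0)),$$
where $\Lambda$ is the logistic function.

Call the stage *blind* if $q_0=q_1=\Lambda(\beta)$. Call it *informed* if the agent's type sets $(q_0,q_1)$ to $(0,1)$ or $(1,0)$ with equal probability. In both cases, a single pass produces a uniform choice and, independently, the outcome $g$ with probability $\Lambda(\beta)$. A single pass is therefore uninformative. However, the expected reward from a blind pass is higher by
$$\Delta=\ln2-H(\Lambda(\beta))\ge\ln2-H(\Lambda(1/2))>0.$$

*Proof of the lower bounds in Theorem 3.1.*

**Step 1 (Two populations for the term $1/(TL)$).** Add an idle state $o$, which moves to $x$ with probability $a$ and otherwise stays put. Let $g$ and $b$ lead to $o$. Then
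$$\pi(o)=\frac1{1+2a},\qquad\pi(x)=\pi(g)+\pi(b)=\frac a{1+2a}.$$

Markov's inequality states that a polynomial $\psi$ of degree at most $D$ satisfies $|\psi'(0)|\le2D^2M^{-1}\max_{[0,M]}|\psi|$. So the function $a$ is at uniform distance at least $M/(2D^2)$ from the span of $a^2,\dots,a^D$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,M]$ with $|\nu|([0,M])=1$ such that
$$\int a\,d\nu\ge\frac M{2D^2},\qquad\int a^i\,d\nu=0\quad(2\le i\le D).$$

In both populations, draw $a$ from $(1+2a)|\nu|(da)/Z$, where $Z\in[1,3]$ is the normalizing constant. In the first population, the stage is blind on the positive set of $\nu$ and informed on its negative set. In the second, the roles are reversed. The gap in average welfare is
$$\frac\Delta Z\int a\,d\nu\ge\frac c{TL}.$$

**Step 2 (Distance between the data laws).** Let $\omega$ be the observed state sequence with $g$ and $b$ merged. Given $a$, a feasible $\omega$ has probability $\chi_\omega(a)/(1+2a)$, where $\chi_\omega(a)=a^r(1-a)^s$. Here $r$ is the number of passes that meet the observation window, and $r+s\le T$.

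Given $\omega$, the law of the remaining data depends only on whether the stage is blind or informed. If $r\le1$, the two laws coincide. Hence
$$\varepsilon\le\sum_{\omega:\,r\ge2}\Big|\int\chi_\omega\,d\nu\Big|.$$
Only powers of $a$ above $D$ contribute, so $\varepsilon=0$ when $L=T$.

Otherwise, dominate the absolute coefficients of $\chi_\omega$ by those of $a^r(1+a)^s$. Summing one period at a time shows that these polynomials total at most $(1+2a)^T$ for $a\ge0$. Evaluating at $a=eM$ gives
$$\varepsilon\le e^{-D}(1+2eM)^T\le e^{-4L}=n^{-4}.\tag{C.1}$$
This proves the lower bound $c/(TL)$.

**Step 3 (The exponential term).** Use two states $\pm1$, with $u(s,\cdot)=w(s)=s$. The initial state is uniform, and the state switches with probability $a$ each period. The welfare metric for type $a$ is
$$(1-\beta)\sum_{t\ge0}\beta^t(1-2a)^t=\frac\eta{\eta+a},\qquad\eta=\frac{1-\beta}{2\beta}\le1-\beta.$$

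We use Chebyshev's formula (Achieser, 1956, Chapter II). For $z_0>1$, the uniform distance on $[-1,1]$ from $1/(z_0-z)$ to the polynomials of degree at most $D$ is $(z_0-\sqrt{z_0^2-1})^D/(z_0^2-1)$. Substitute $a=M(1-z)/2$ and $z_0=1+2\eta/M$. The corresponding distance for $\eta/(\eta+a)$ on $[0,M]$ is
$$E=\frac{\exp\{-2D\operatorname{arsinh}\sqrt{\eta/M}\}}{2(1+\eta/M)}\ge\tfrac12e^{-(2D+1)\sqrt{\eta/M}}\ge\tfrac12e^{-23\sqrt{(1-\beta)TL}}.$$

By the same duality as in Step 1, there are two distributions of $a$ on $[0,M]$ that share their first $D$ moments and have welfare gap $2E$. A state sequence with $r$ switches has probability $\frac12a^r(1-a)^{T-1-r}$. The argument leading to (C.1) again gives $\varepsilon\le n^{-4}$. ∎

*Proof of the lower bounds in Theorem 3.2.*

**Step 1 (A clock).** A clock is a row of $D$ states, each left for the next with probability $M$ per period. Its mean crossing time is $D/M\le11T$. A complete crossing within the window requires at least $D$ such moves. This is impossible if $L=T$, and otherwise has probability at most
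$$\binom TDM^D\le(eL/D)^D\le n^{-10}.$$

**Step 2 (The term $\min\{1,k/T\}$).** Arrange one clock and $r=\lfloor k/6\rfloor$ decision stages in a ring. This uses $D+3r\le k$ states. In the first population, every stage is blind. In the second, every stage is informed, with types drawn independently across stages.

The position in the ring has the same law in both populations. Without a complete crossing of the clock, each stage is seen on at most one pass. Hence $\varepsilon\le n^{-10}$. The gap in average welfare is
$$\frac{r\Delta}{2r+D/M}\ge c\min\{1,k/T\}.$$

**Step 3 (The exponential term).** Take four states $y_\pm,z_\pm$ and two clocks, for a total of $2D+4\le k$ states. An agent of type $(i,i')\in\{\pm1\}^2$ cycles through $y_i$, the first clock, $z_{i'}$ and the second clock. She leaves $y_i$ and $z_{i'}$ with probability $1-\beta$ per period. Set $w(y_\pm)=\pm1$ and $u(z_\pm,\cdot)=\pm1$, with both functions zero elsewhere.

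Let $i$ be uniform. Put $i'=i$ in the first population and $i'=-i$ in the second. Without a complete crossing, at most one of the two signs is observed. Hence $\varepsilon\le n^{-10}$.

The entropy term is constant and $\mathrm E[w]=0$, so the two welfare metrics are opposite numbers. Keeping only the first stay in $z_{i'}$ bounds their absolute value below by
$$\frac1{2+22(1-\beta)T}\cdot\frac\beta{1+\beta}\cdot\beta^{11T}\cdot\frac1{1+\beta}\ \ge\ ce^{-C(1-\beta)T}.$$
The first factor bounds the stationary mass of $y_i$. The second is the expected discount on leaving it. The third bounds the discount across the clock, by Jensen's inequality. The fourth is the normalized discounted stay in $z_{i'}$. ∎

## Appendix D. Proof of Proposition 4.1

**Step 1 (Upper bound).** The bias $B_T$ is the expected Kullback–Leibler divergence between Bernoulli laws with means $p(1\mid S_{T-1},K)$ and $\bar p_T$. Hence $B_T\ge0$. Conditioning reduces entropy, so stationarity makes $B_t$ nonincreasing. Thus $TB_T\le\sum_{t=1}^TB_t$.

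This sum is the smallest expected cumulative log loss of a predictor based on the observed past, minus that of the true choice probabilities. Run Laplace's rule of succession separately at each state. On a sequence of $m$ choices with $r$ ones, it assigns probability $[(m+1)\binom mr]^{-1}$. This is at least $p^r(1-p)^{m-r}/(m+1)$ for every $p$. Its total excess loss is therefore at most $k\ln(T+1)$.

**Step 2 (Lower bound).** Use one decision stage and an idle state $o$, which moves to $x$ with probability $1/T$. From $g$ and $b$, move to $o$ with probability $1/T$ and to $x$ otherwise. Then $\pi(o)=1/3$. Let $q_0=1/2$. Draw $q_1$ from a fixed smooth density on $[1/4,3/4]$ that vanishes at the endpoints and has finite Fisher information.

For $0\le r\le(T-2)/2$, consider the event that the agent is idle through time $T-2-2r$, then completes $r$ consecutive passes, and is at $x$ at time $T-1$. These events are disjoint and independent of $q_1$. Each has probability at least $1/(3eT)$.

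On such an event, the window contains $r$ independent passes, each with bounded Fisher information for $q_1$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error below by the reciprocal of the sum of the prior information and the expected sample information. This gives the lower bound $c/(r+1)$ for $q_1$. The same bound holds for $p(1\mid x)$, with a different constant, because it is a bi-Lipschitz function of $q_1$ uniformly in $\beta$. By Pinsker's inequality,
$$B_T\ge\frac cT\sum_{0\le r\le(T-2)/2}\frac1{r+1}\ge c'\,\frac{\ln T}T.\qquad∎$$
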